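# Self-Excited Dynamics of Discrete-Time Lur'e Models with Piecewise-Polynomial Feedback: Conditions for Finitely Many Exceptional Rational Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A delay in the loop and a flat segment in the nonlinearity make the Jacobian of a discrete-time Lur'e model singular on an open set. An unstable equilibrium can then attract a set of positive measure, in which case the loop gain is called exceptional. This paper considers asymptotically stable linear dynamics with a zero at 1, in feedback with a piecewise-polynomial nonlinearity that vanishes at 0 and has no breakpoint there. The main result shows that the exceptional gains are countable, and that only finitely many are rational, in two cases. The first concerns gains for which the linearized loop has more unstable eigenvalues than the linear dynamics have poles at the origin. The second concerns all gains when the nonlinearity is linear near 0, with an additional condition on its pieces if every pole is at the origin. Examples show that rational exceptional gains occur and that the finiteness fails for real gains and for smooth nonlinearities.

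## I. Introduction

A *self-excited system* responds to a constant input with a sustained oscillation. Flutter and thermoacoustic instability are familiar instances [1]. Discrete-time Lur'e models of such systems typically combine stable linear dynamics, a delay, a washout filter, and a saturating or piecewise-affine nonlinearity [2], [3].

Paredes, Kouba, and Bernstein [4] call a Lur'e model self-excited if all of its trajectories are bounded and almost none converge. Their central result, Theorem 3.6, derives the second property from exponential instability of the equilibrium. It assumes that the closed-loop Jacobian is nonsingular at the equilibrium, and that the outputs at which it is singular do not accumulate. The latter assumption fails for the delayed, saturated model of [2] at every gain, since the dynamics matrix is singular and is equal to the Jacobian wherever the feedback saturates.

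The other works closest to the present paper are the following.

- [5] treats a saturation and obtains almost-everywhere nonconvergence by confining the preimages of a subspace to proper affine subspaces. Example 4.2 shows that this confinement can fail when the dynamics matrix is singular.
- [6] proves that almost all orbits avoid the unstable fixed points of a C¹ map whose Jacobian is everywhere nonsingular.
- [7] weakens this hypothesis to the Luzin $N^{-1}$ property, which says that preimages of null sets are null, and verifies it for gradient descent with almost every step size. A nonautonomous version, which also assumes this property, appears in [8].

The present paper addresses models that lack the Luzin property. A gain is *exceptional* if the equilibrium is exponentially unstable but attracts a set of positive measure. A statement about almost all gains says nothing about the rational gains that are used in computation, and so the principal aim is to control these.

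The main contribution is Theorem 3.4. Suppose that the linear dynamics are asymptotically stable with a zero at 1, and that the nonlinearity has finitely many polynomial pieces, vanishes at 0, and has no breakpoint there. Then the exceptional gains are countable, and *only finitely many are rational*, in each of the last two cases of Table I. The coefficients of the model may be arbitrary real numbers, and the nonlinearity may be discontinuous.

**Table I. Conditions for almost-everywhere nonconvergence**

| Result | Nonlinearity | Further condition | Exceptional gains |
|---|---|---|---|
| [4] | piecewise C¹ | singular outputs do not accumulate; nonsingular Jacobian at the equilibrium | none |
| [7], Theorem 3.4 i) | piecewise C¹ | singular outputs form a null set | none |
| Theorem 3.4 ii), iii) | piecewise polynomial | more unstable eigenvalues than poles at the origin | countable, finitely many rational |
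| Theorem 3.4 iv) | piecewise polynomial, linear near 0 | a nonzero pole, or every other piece extends to a nonzero value at 0 | countable, finitely many rational |

Statement i) of Theorem 3.4 contains Theorem 3.6 of [4]. It is essentially due to [7] and is included for completeness.

The proof of finiteness turns an exceptional gain into a polynomial identity along some itinerary. An invariant cone over a $p$-adic field then rules out this identity, for itineraries of every length, when the gain is $p$-adically small. Combining local estimates into a finiteness theorem is a method from arithmetic dynamics [9], [10], and $p$-adic norms are applied to piecewise-affine maps in [11].

Section II describes the model. Section III proves the main result, gives a divisibility test for individual gains, and adds a boundedness condition to obtain a characterization of self-excitation. Section IV presents examples. Theorem 3.4 depends on Lemmas 3.1 and 3.3, and Theorem 3.7 depends on Theorem 3.4.

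**Nomenclature and terminology.** Lebesgue measure is denoted by $\mu$, the spectral radius by $\operatorname{spr}$, and the field of algebraic numbers by $\overline{\mathbb Q}$. Numerators and denominators refer to lowest terms. An absolute value is *nonarchimedean* if $|a+b|\le\max\{|a|,|b|\}$. In that case, equality holds whenever $|a|\ne|b|$.

## II. Analysis of the Lur'e Model

Let $G=N/D$, where $N$ and $D$ are coprime real polynomials, $D$ is monic of degree $n\ge2$, and $\deg N<n$. Let $(A,B,C)$ be a minimal realization of $G$. For a gain $\beta\in\mathbb R\setminus\{0\}$ and an input $v\in\mathbb R$, consider

$$x_{k+1}=Ax_k+B(\phi(y_k)+v),\qquad y_k=\beta Cx_k. \tag{1}$$

The model of [4] is the case $\beta=1$.

**Definition 2.1** ([4]). The model (1) is *self-excited* if, for every $v$, all trajectories are bounded and the initial conditions of the convergent trajectories form a null set.

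**Definition 2.2.** The function $\phi$ is *branched* if $\mathbb R$ is partitioned into countably many intervals $\mathcal I_j$, with 0 in the interior of $\mathcal I_0$, and $\phi$ agrees on each $\mathcal I_j$ with a C¹ function $\phi_j\colon\mathbb R\to\mathbb R$. The functions $\phi_j$ are its *branches*. It is *piecewise polynomial* if, in addition, there are finitely many intervals and every branch is a polynomial.

A function that is piecewise C¹ in the sense of [4] and differentiable at 0 is branched, since each piece can be extended by its tangent lines.

Throughout the paper, $I-A$ is nonsingular, $G(1)=0$, $\phi$ is branched, and $\phi(0)=0$. The point $x_{\rm e}\triangleq(I-A)^{-1}Bv$ satisfies $Cx_{\rm e}=0$, and so translation by $x_{\rm e}$ removes $v$ from (1). We therefore take $v=0$ and write (1) as $x_{k+1}=f(x_k)$.

**Proposition 2.3.** Every convergent trajectory of (1) converges to 0.

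*Proof:* Let $x_k\to x_\infty$. Since $B\neq0$, the sequence $\phi(y_k)$ has a limit $u$, and $x_\infty=(I-A)^{-1}Bu$. Hence $y_k\to\beta G(1)u=0$. Continuity of $\phi$ at 0 gives $u=0$. $\square$

Define $\kappa\triangleq\phi'(0)$ and $A_\beta\triangleq A+\beta\kappa BC$. The characteristic polynomial of $A_\beta$ is $D-\beta\kappa N$. Let $m(\beta)$ be the number of its roots with modulus greater than 1, counted with multiplicity. Let $r$ be the multiplicity of 0 as a root of $D$, so that $r=n$ if and only if $A$ is nilpotent.

**Definition 2.4.** The gain $\beta$ is *exceptional* if $m(\beta)\ge1$ and $\mu(\{x_0\colon\lim_{k\to\infty}x_k\text{ exists}\})>0$. The set of exceptional gains is $\mathcal E$, and $\mathcal E_*\triangleq\{\beta\in\mathcal E\colon m(\beta)>r\}$.

Changes of basis preserve null sets, and so we use the controllable canonical form. Thus $A$ has ones on its superdiagonal, its last row lists the negated coefficients of $D-z^n$, $B=[0\ \cdots\ 0\ 1]^{\rm T}$, and $C$ lists the coefficients of $N$. Coefficients are listed in increasing degree.

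Define $f_j(x)\triangleq Ax+B\phi_j(\beta Cx)$. For a *word* $w=(j_0,\ldots,j_{K-1})$, define $f_w\triangleq f_{j_{K-1}}\circ\cdots\circ f_{j_0}$. Its *last branch* is $\phi_{j_{K-1}}$. Let $\mathcal X_w$ be the set of $x_0$ for which $y_k\in\mathcal I_{j_k}$ for all $k<K$. There are countably many words, and $f^K=f_w$ on $\mathcal X_w$. Along any sequence that satisfies $x_{k+1}=f_{j_k}(x_k)$,

$$f_w'(x_0)=M_{K-1}\cdots M_0,\qquad M_k\triangleq A+\beta\phi_{j_k}'(\beta Cx_k)BC. \tag{2}$$

For an eigenvalue $\lambda$ of $A_\beta$, let $\ell$ be the row of coefficients of $(D(z)-\beta\kappa N(z))/(z-\lambda)$. Since $A_\beta$ is a companion matrix, $\ell A_\beta=\lambda\ell$ and $\ell B=1$. Consequently,

$$\ell f_j(x)=\lambda\ell x+\phi_j(y)-\kappa y,\qquad y=\beta Cx. \tag{3}$$

## III. Self-Excited Dynamics of the Lur'e Model

This section bounds the set of exceptional gains and then gives conditions for self-excitation.

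### A. Preliminary Results

The first result shows that an exceptional gain forces a degeneracy along a single word.

**Lemma 3.1.** Let $\beta\in\mathcal E$. Then the following hold.

i) For some word $w$, $\operatorname{rank}f_w'(x)\le n-m(\beta)$ on a subset of $\mathcal X_w$ of positive measure.

ii) If every branch is real analytic on $\mathbb R$ and $\beta\in\mathcal E_*$, then, for some word $w$,
$$\text{every minor of } f_w' \text{ of order } n-r \text{ is identically zero.} \tag{4}$$

iii) Suppose that $\phi$ is piecewise polynomial, $\phi_0(y)=\kappa y$, and $\lambda$ is an eigenvalue of $A_\beta$ with $|\lambda|>1$. Then some nonempty word $w$, whose last branch is not the polynomial $\kappa y$, satisfies
$$\ell f_w\equiv0. \tag{5}$$

*Proof:* Statement i) is proved in the appendix. Statement ii) follows from i), because a real-analytic function on $\mathbb R^n$ that vanishes on a set of positive measure is identically zero.

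To prove iii), consider a convergent trajectory. By Proposition 2.3, there exists $K$ such that $y_k\in\mathcal I_0$ for all $k\ge K$. Then (3) gives $\ell x_{K+i}=\lambda^i\ell x_K$, which forces $\ell x_K=0$. Hence one of the countably many polynomials $\ell f_w$ vanishes on a set of positive measure, and thus identically.

Choose a shortest word that satisfies (5). It is nonempty because $\ell\ne0$. If its last branch were $\kappa y$, then (3) would allow the last letter to be deleted. $\square$

### B. Piecewise-Polynomial Functions

For piecewise-polynomial $\phi$, conditions (4) and (5) are polynomial identities and can be transferred to other fields. Let $P\triangleq A^n$, which has rank $n-r$. Since $P$ and $P^2$ have the same range, we can fix a real matrix $R$ such that $P=P^2R$.

**Definition 3.2.** For piecewise-polynomial $\phi$, the *data* form the finite set $\Delta\subset\mathbb C$ consisting of

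- the coefficients of $D$, $N$, and all $\phi_j$, and the entries of $R$;
- the roots $a_1,\ldots,a_n$ of $D$, and the numbers $1/N(a_i)$;
- the reciprocals of those numbers among $\kappa$, $a_i$, and $\phi_j(0)$ that are nonzero.

An *image* of the model in a field $L$ of characteristic zero is obtained by applying a ring homomorphism into $L$ whose domain is a subring of $\mathbb C$ containing $\Delta$, $\beta$, and, when it is used, $\lambda$.

An image inherits (2), (3), and $P=P^2R$, and it inherits (4) and (5) when they hold. Because $\Delta$ includes the listed reciprocals, an image also preserves the value of $r$, the coprimality of $N$ and $D$, and the nonvanishing of $\kappa$, $a_i$, and $\phi_j(0)$. In the next lemma, images are denoted by the original symbols.

**Lemma 3.3.** Consider an image of the model in a field $L$ with a nonarchimedean absolute value $|\cdot|_*$. Let $H\ge1$ satisfy $|\delta|_*\le H$ for all data $\delta$. Then the following hold.

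i) If $r<n$ and (4) holds, then $|\beta|_*\ge H^{-5n-2}$.

ii) If (5) holds for a nonempty word with last branch $\phi_j$, and $|\beta|_*<H^{-5n-2}$, then $|\lambda|_*<H^{-3}$ and $\phi_j(0)=0$.

iii) Suppose that $\kappa\ne0$ and that (5) holds for a nonempty word with last branch $\phi_j$. If $r<n$, let $a$ be a nonzero root of $D$. If $r=n$, let $a=0$ and suppose that $\phi_j(0)\neq0$. Then $|\lambda-a|_*\ge H^{-6n-4}$.

*Proof:* Replace $L$ by its completion and omit the subscript $*$. Give vectors and matrices the maximum-entry norm, which is submultiplicative. For $|y|,|y'|\le1$, every branch satisfies

$$|\phi_j(y)|\le H,\qquad|\phi_j'(y)|\le H,\qquad|\phi_j(y)-\phi_j(y')|\le H|y-y'|. \tag{6}$$

Until the proof of iii), assume that $|\beta|<H^{-5n-2}$. Fix a word $w$ of length $K$, and set $j_k=0$ for $k\ge K$.

*Step 1: a bounded trajectory.* Let $\mathbf q$ be the forward shift on the space of bounded sequences in $L$ with the supremum norm. Each operator $\mathbf q-a_i$ has a right inverse of norm at most 1. This inverse sends $u$ to the sequence with $k$th term

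$$\sum_{0\le t<k}a_i^{k-1-t}u_t\quad\text{if }|a_i|\le1,\qquad\quad-\sum_{t\ge k}a_i^{k-1-t}u_t\quad\text{if }|a_i|>1.$$

Hence $D(\mathbf q)$ has a right inverse $T$ of norm at most 1.

For $\|\zeta\|\le H$, put $y=\beta N(\mathbf q)\zeta$, so that $\|y\|\le|\beta|H^2<1$. By (6), the map $\zeta\mapsto T\big((\phi_{j_k}(y_k))_{k\ge0}\big)$ sends the ball $\|\zeta\|\le H$ into itself and has Lipschitz constant at most $|\beta|H^2<1$. Let $\zeta$ be its fixed point, and put $x_k=[\zeta_k\ \cdots\ \zeta_{k+n-1}]^{\rm T}$. Then

$$x_{k+1}=f_{j_k}(x_k),\qquad\|x_k\|\le H,\qquad|y_k|\le|\beta|H^2<1. \tag{7}$$

*Step 2: an invariant cone.* Call $M$ *admissible* if $\|M-A\|\le|\beta|H^2$. The matrices $A$ and $A_\beta$ are admissible, and so are the matrices $M_k$ along (7). Admissible matrices have norm at most $H$. By telescoping, a product of $n$ of them has the form $P+\Theta$, where

$$\|\Theta\|\le|\beta|H^{n+1}<H^{-4n-1}. \tag{8}$$

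Let $\mathcal K$ be the set of nonzero row vectors $\xi$ such that $\|\xi P\|\ge H^{-3n}\|\xi\|$. For $\xi\in\mathcal K$, put $\xi_+=\xi(P+\Theta)$. By (8), $\|\xi\Theta\|<H^{-n-1}\|\xi P\|$, and so $\|\xi_+\|=\|\xi P\|>0$. Since $\|P\|\le H^n$ and $P=P^2R$,

$$\|\xi\Theta P\|<H^{-1}\|\xi P\|\le\|\xi P^2\|.$$

Therefore $\|\xi_+P\|=\|\xi P^2\|\ge H^{-1}\|\xi_+\|$, which shows that $\xi_+\in\mathcal K$.

Multiply (2) on the right by copies of $A$ until the number of factors is a multiple of $n$. Applying the invariance to each block of $n$ factors yields

$$\xi f_w'(x_0)\ne0\quad\text{for all }\xi\in\mathcal K. \tag{9}$$

To prove i), let $\xi=\eta P\ne0$. Then $\|\xi\|=\|\eta P^2R\|\le H\|\xi P\|$, and so $\xi\in\mathcal K$. By (9), $f_w'(x_0)$ acts injectively on the row space of $P$. Its rank is thus at least $n-r$, contrary to (4).

To prove ii), suppose first that $|\lambda|\ge H^{-3}$. Writing $A_\beta^n=P+\Theta$ gives $\ell P=\lambda^n\ell-\ell\Theta$. By (8), $\|\ell P\|=|\lambda|^n\|\ell\|$, and so $\ell\in\mathcal K$. Then (9) contradicts the derivative of (5). Hence $|\lambda|<H^{-3}$.

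The coefficients of $D-\beta\kappa N$ are bounded by $H$, and so synthetic division gives $\|\ell\|\le H$. Evaluating (5) along (7) and using (3) gives

$$0=\lambda\ell x_{K-1}+\phi_j(y_{K-1})-\kappa y_{K-1}.$$

It follows from (6) and (7) that $|\phi_j(0)|\le\max\{|\lambda|H^2,|\beta|H^3\}<H^{-1}$. A nonzero $\phi_j(0)$ has its reciprocal among the data. Thus $\phi_j(0)=0$.

To prove iii), suppose that $|\lambda-a|<H^{-6n-4}$. Then $|\lambda|\le H$, and both $|D(\lambda)|$ and $|N(\lambda)-N(a)|$ are at most $H^n|\lambda-a|$. Since $|N(a)|\ge H^{-1}$, it follows that $|N(\lambda)|\ge H^{-1}$. Using $|\kappa|\ge H^{-1}$, we obtain

$$|\beta|=\frac{|D(\lambda)|}{|\kappa N(\lambda)|}\le H^{n+2}|\lambda-a|<H^{-5n-2}.$$

Hence ii) applies. If $r=n$, then its conclusion $\phi_j(0)=0$ is a contradiction. If $r<n$, then $|\lambda|=|a|\ge H^{-1}$, which contradicts $|\lambda|<H^{-3}$. $\square$

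Following [4], define

$$\mathcal R_0(\beta)\triangleq\{y\in\mathbb R\colon\phi'(y)\text{ exists and }A+\beta\phi'(y)BC\text{ is singular}\}.$$

The main result can now be stated.

**Theorem 3.4.** Assume that $I-A$ is nonsingular, $G(1)=0$, $\phi$ is branched, and $\phi(0)=0$. Then the following hold.

i) If $\mu(\mathcal R_0(\beta))=0$, then $\beta\notin\mathcal E$.

ii) If every branch is real analytic on $\mathbb R$, then $\mathcal E_*$ is countable.

iii) If $\operatorname{spr}(A)<1$ and $\phi$ is piecewise polynomial, then $\mathcal E_*\cap\mathbb Q$ is finite.

iv) Suppose that $\operatorname{spr}(A)<1$, $\phi$ is piecewise polynomial, and $\phi_0(y)=\kappa y$. If $A$ is nilpotent, suppose also that every branch other than $\kappa y$ is nonzero at 0. Then $\mathcal E$ is countable and $\mathcal E\cap\mathbb Q$ is finite.

*Proof:* To prove i), let $\mathcal Z$ be the set of $x$ such that $\beta Cx$ lies in $\mathcal R_0(\beta)$ or is an endpoint of some $\mathcal I_j$. This is a null set. We show, by induction on the length of $w$, that $f_w'$ is nonsingular almost everywhere on $\mathcal X_w$. This is clear for the empty word.

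On the open set where $f_w'$ is nonsingular, $f_w$ is a local diffeomorphism, and so $f_w^{-1}(\mathcal Z)$ meets this set in a null set. Thus, for almost every $x\in\mathcal X_{(w,j)}$, both $f_w'(x)$ and $f_j'(f_w(x))$ are nonsingular. This completes the induction, and Lemma 3.1 i) gives $\beta\notin\mathcal E$.

To prove ii), we may assume that $r<n$, since otherwise $\mathcal E_*$ is empty. For a word $w$ of length $K$, the matrix $f_w'(0)$ is a real-analytic function of $\beta\in\mathbb R$. Its value at $\beta=0$ is $A^K$, which has rank at least $n-r$. Hence (4) holds for only countably many $\beta$. The claim follows from Lemma 3.1 ii).

For iii) and iv), we may assume that $\kappa\ne0$, since otherwise $A_\beta=A$ and $\mathcal E$ is empty. Because $\operatorname{spr}(A)<1$, there exists $b>0$ such that

$$|\beta|\ge b\quad\text{for all }\beta\in\mathcal E. \tag{10}$$

Next, we pass to algebraic data. By the Nullstellensatz, there is a $\overline{\mathbb Q}$-algebra homomorphism $\overline{\mathbb Q}[\Delta]\to\overline{\mathbb Q}$. A homomorphism into an algebraically closed field extends to every integral extension of its domain [12, Ch. VII]. We thus obtain a homomorphism $\sigma$ from the integral closure of $\overline{\mathbb Q}[\Delta]$ in $\mathbb C$ to $\overline{\mathbb Q}$. If $\beta$ is rational, then $\sigma\beta=\beta$, and the roots of the monic polynomial $D-\beta\kappa N$ lie in the domain of $\sigma$.

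Choose a positive integer $Q$ such that $Q\sigma(\delta)$ is an algebraic integer for every $\delta\in\Delta$. Neither $\sigma$ nor $Q$ depends on $\beta$. For every prime $p$ and every extension $|\cdot|_*$ of the $p$-adic absolute value to $\overline{\mathbb Q}$, Lemma 3.3 applies to the image under $\sigma$ with

$$H=1/|Q|_*. \tag{11}$$

To prove iii), let $\beta\in\mathcal E_*\cap\mathbb Q$. Lemmas 3.1 ii) and 3.3 i) give $|Q^{5n+2}/\beta|_*\le1$ for every $p$. Hence $Q^{5n+2}/\beta$ is an integer. By (10), it has only finitely many possible values.

To prove iv), fix a root $a$ of $D$, chosen to be nonzero if $r<n$. For each $\beta\in\mathcal E$, choose an eigenvalue $\lambda$ of $A_\beta$ with $|\lambda|>1$. Lemma 3.1 iii) provides a word that meets the hypotheses of Lemma 3.3 iii). By coprimality, $N(\lambda)\ne0$ and

$$\beta=\frac{D(\lambda)}{\kappa N(\lambda)}. \tag{12}$$

Let $\mathbb K$ be the algebraic closure of $\mathbb Q(\Delta)$ in $\mathbb C$, which is countable. Suppose that $\beta\notin\mathbb K$. Then $\lambda$ is transcendental over $\mathbb K$. On $\mathbb K(\lambda)$, define $|h(\lambda)|_*=2^{-\nu}$, where $\nu$ is the order of the rational function $h$ at $a$. Lemma 3.3 iii) applies with $H=1$ and contradicts $|\lambda-a|_*=1/2$. Therefore $\mathcal E\subset\mathbb K$, and so $\mathcal E$ is countable.

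Now let $\beta\in\mathcal E\cap\mathbb Q$. By Lemma 3.3 iii) and (11), the number

$$\theta\triangleq\frac{Q^{6n+4}}{\sigma\lambda-\sigma a}$$

is well defined and satisfies $|\theta|_*\le1$ for every extension of every $p$-adic absolute value. It is therefore an algebraic integer. Its degree is at most $n[\mathbb Q(\sigma\Delta):\mathbb Q]$.

To bound its conjugates, let $\tau\colon\overline{\mathbb Q}\to\mathbb C$ be an embedding, and denote images under $\tau\circ\sigma$ by tildes. Since $\tilde D(\tilde a)=0$ and $\tilde\kappa\tilde N(\tilde a)\ne0$, there is a disk centered at $\tilde a$ on which $|\tilde D|<b|\tilde\kappa\tilde N|$. Only finitely many tuples $(\tilde D,\tilde N,\tilde\kappa,\tilde a)$ occur, and so its radius can be taken to be independent of $\tau$. Since $\beta$ is rational, $\tilde D(\tilde\lambda)=\beta\tilde\kappa\tilde N(\tilde\lambda)$. By (10), $\tilde\lambda$ lies outside the disk. Thus the conjugates of $\theta$ are bounded independently of $\beta$.

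The minimal polynomial of $\theta$ consequently has bounded degree and bounded integer coefficients. Hence $\theta$, and with it $\sigma\lambda$, has only finitely many possible values. Finally, since $\sigma$ preserves coprimality, the image of (12) determines $\beta$ from $\sigma\lambda$. $\square$

Since the coefficients of $N$ are arbitrary real numbers, iii) and iv) remain true with $\mathbb Q$ replaced by $\beta_0\mathbb Q$ for any real $\beta_0\neq0$.

For rational coefficients, the next result certifies individual gains.

**Proposition 3.5.** Assume that $\phi$ is piecewise polynomial, $\phi_0(y)=\kappa y$, and every branch other than $\kappa y$ is nonzero at 0. Assume also that $D$, $N$, and the branches have rational coefficients. Let $p$ be a prime that divides no denominator of these coefficients and no numerator of a nonzero $\phi_j(0)$. If $\beta\in\mathbb Q$ and $p$ divides the numerator of $\beta$, then $\beta\notin\mathcal E$.

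*Proof:* Suppose that $\beta\in\mathcal E$, and take $\lambda$ and $w$ from Lemma 3.1 iii). Since $\lambda$ is integral over the ring $\mathbb Z_{(p)}$ of rationals with denominator prime to $p$, reduction modulo $p$ extends to a homomorphism $\mathbb Z_{(p)}[\lambda]\to\overline{\mathbb F}_p$. It sends $\beta$ to 0. By (3), the identity (5) becomes

$$\lambda^K\ell x+\sum_{k=0}^{K-1}\lambda^{K-1-k}\phi_{j_k}(0)\equiv0.$$

The last entry of $\ell$ is 1, and so $\lambda$ reduces to 0. Then $\phi_{j_{K-1}}(0)$ also reduces to 0, contrary to the choice of $p$. $\square$

### C. Boundedness of Solutions of the Lur'e Model

For continuous $\phi$, the following definition is equivalent to that of [4].

**Definition 3.6.** Let $\phi_\infty(y)=\alpha_{\rm l}y$ for $y\le0$ and $\phi_\infty(y)=\alpha_{\rm h}y$ for $y\ge0$. Then $\phi$ is *affinely constrained by* $(\alpha_{\rm l},\alpha_{\rm h})$ if $\phi-\phi_\infty$ is bounded.

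Theorem 3.9 of [4] requires a common quadratic Lyapunov function for $A$, $A+\beta\alpha_{\rm l}BC$, and $A+\beta\alpha_{\rm h}BC$. Such a function decreases geometrically along the orbits of

$$g(x)\triangleq Ax+B\phi_\infty(\beta Cx),$$

and it suffices that these orbits tend to 0. This part of the next result is the standard method of homogeneous approximation; see [13], [14].

**Theorem 3.7.** In addition to the standing assumptions, assume that $\phi$ is affinely constrained. Let $\mathcal G$ be the set of gains for which every orbit of $g$ tends to 0. Then the following hold.

i) If $\beta\in\mathcal G$, then every trajectory of (1) is bounded. If, in addition, $\operatorname{spr}(A_\beta)>1$ and $\beta\notin\mathcal E$, then (1) is self-excited.

ii) Under the hypotheses of Theorem 3.4 iv), there is a countable set $\mathcal F$, containing only finitely many rationals, such that, for all $\beta\in\mathcal G\setminus\mathcal F$, (1) is self-excited if and only if $\operatorname{spr}(A_\beta)>1$.

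*Proof:* To prove i), note that $g$ is positively homogeneous and has a Lipschitz constant $\Lambda\ge1$. By compactness of the unit sphere, there exists $K$ such that every $x$ satisfies $\|g^{k(x)}(x)\|\le\|x\|/2$ for some $k(x)\in\{1,\ldots,K\}$. Since $f-g$ is bounded, there exists $c$ such that $\|f^k(x)-g^k(x)\|\le c$ for all $x$ and all $k\le K$.

Define $k_0=0$ and $k_{i+1}=k_i+k(x_{k_i})$. Then $\|x_{k_{i+1}}\|\le\|x_{k_i}\|/2+c$, and so this subsequence is bounded. The states between $k_i$ and $k_{i+1}$ have norm at most $\Lambda^K\|x_{k_i}\|+c$. The second assertion follows from Definition 2.4.

To prove ii), let $\mathcal F$ be the union of $\mathcal E$ and the set of gains for which $\operatorname{spr}(A_\beta)=1$. We claim that the latter set is finite. For each such gain, $\beta\kappa G(\lambda)=1$ for some $\lambda$ on the unit circle, and so $G(\lambda)=G(1/\lambda)$. Infinitely many such gains would force $G(z)\equiv G(1/z)$. This is impossible, since all poles of $G$ lie in the open unit disk and $G(\infty)=0$.

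Theorem 3.4 iv) now gives the stated properties of $\mathcal F$, and i) gives sufficiency. If $\operatorname{spr}(A_\beta)<1$, then 0 attracts a neighborhood, and so (1) is not self-excited. $\square$

A bounded nonlinearity gives $g(x)=Ax$, which yields the following.

**Corollary 3.8.** Assume the hypotheses of Theorem 3.4 iv), and let $\phi$ be bounded. Then, for all but countably many real gains and all but finitely many rational gains, (1) is self-excited if and only if $\operatorname{spr}(A_\beta)>1$.

## IV. Numerical Examples

The examples in this section apply the results above and test their hypotheses. All of them are verified analytically. The saturation at $\pm1$ with unit slope is denoted by $\operatorname{sat}$.

The following observation is used repeatedly. Suppose that $D=z^n$ and that $\phi$ takes the constant values $u_0,\ldots,u_{n-1}$ on open intervals, with repetitions allowed. With these inputs fixed, observability implies that $x_0\mapsto(y_0,\ldots,y_{n-1})$ is an affine bijection. Hence a nonempty open set of initial conditions reaches $x_n=[u_0\ \cdots\ u_{n-1}]^{\rm T}$.

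In particular, if $D=z^n$ and $\phi$ vanishes on an interval, then every gain with $m(\beta)\ge1$ is exceptional. Some additional condition for nilpotent $A$ is thus needed in Theorem 3.4 iv).

**Example 4.1.** *The delayed, saturated model is covered for every delay.* Let $G(z)=(z-1)z^{-d-1}G_0(z)$, where $d\ge0$ and $G_0$ is strictly proper and asymptotically stable, with $G_0(0)$ finite and nonzero. Let $\phi=\operatorname{sat}$. The Jacobian is singular wherever $|y|>1$, and so the theorems of [4], [6]–[8] do not apply for any gain. Corollary 3.8 does apply.

Now let $\phi(y)=(3y-y^3)/2$ on $[-1,1]$ and $\phi(y)=\operatorname{sign}y$ elsewhere. For large $|\beta|$, the root locus shows that $m(\beta)$ is at least the relative degree of $G$. If $G_0$ has relative degree at least 2, then $m(\beta)>d+1=r$. By Theorems 3.4 iii) and 3.7 i), the model is self-excited for every rational gain of sufficiently large magnitude.

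Finally, let $G(z)=(z-1)/z^n$ and $\phi=\operatorname{sat}$. Proposition 3.5 shows that a rational exceptional gain has numerator $\pm1$. Since $|\det A_\beta|=|\beta|$, the model is self-excited for every $n\ge2$ and every rational $\beta$ with $|\beta|>1$. $\Diamond$

**Example 4.2.** *Rational exceptional gains occur, even for a saturation.* Let $G(z)=(1-z)(7z-2)/z^3$, $\phi=\operatorname{sat}$, and $\beta=1/6$. Then

$$D-\beta N=(z+2)(z-\tfrac12)(z-\tfrac13).$$

An open set of initial conditions reaches $[-1\ \ 1\ \ 1]^{\rm T}$. From this state, the output is $y_k=2^{-k}-3^{-k-1}\in(0,1)$, and the trajectory converges. Hence $1/6\in\mathcal E$. $\Diamond$

**Example 4.3.** *Under the hypotheses of Theorem 3.4 iv), $\mathcal E$ can be infinite.* Let $G(z)=(1-z)/z^2$ and

$$\phi(y)=\begin{cases}-3/2,&y\le-3/2,\\ y,&-3/2<y\le1,\\ 3-2y,&1<y\le2,\\ -1,&y>2.\end{cases}$$

For $\beta>1/2$, the roots of $z^2+\beta z-\beta$ are $s(\beta)\in(0,1)$ and $\lambda(\beta)<-1$, and $s'>0$. An open set of initial conditions reaches

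$$[-3/2\ \ {-1}]^{\rm T}=c_{\rm s}[1\ \ s]^{\rm T}+c_{\rm u}[1\ \ \lambda]^{\rm T},\qquad c_{\rm u}=\frac{3s/2-1}{\lambda-s}.$$

Restart time at this state. Up to and including its first exit from $\mathcal I_0$, the output is $y_k=c_{\rm s}s^{k+2}+c_{\rm u}\lambda^{k+2}$. At $\beta=4/3$, we have $s=2/3$, $\lambda=-2$, $c_{\rm s}=-3/2$, $c_{\rm u}=0$, and $\gamma\triangleq dc_{\rm u}/d\beta\neq0$.

For even $K$ and $t\in[1.7,1.9]$, set $\beta=4/3+t/(2^{K+2}\gamma)$. As $K\to\infty$, uniformly in $t$ and $k\le K$,

$$y_k=-(2/3)^{k+1}+t(-2)^{k-K}+o(1).$$

For large $K$, it follows that $|y_k|<1$ for $k<K$ and that $y_K\in(1,2)$. Therefore

$$[-s\ \ 1]\,x_{K+1}=3-2y_K-sy_{K-1}=3-\tfrac53t+o(1).$$

This continuous function of $t$ changes sign on $[1.7,1.9]$. At a zero, $x_{K+1}=y_{K-1}[1\ \ s]^{\rm T}$, and the trajectory converges with its output remaining in $\mathcal I_0$.

We obtain exceptional gains that are different from $4/3$ and tend to $4/3$. By Theorem 3.4 iv), all but finitely many of them are irrational. $\Diamond$

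**Example 4.4.** *Polynomial branches cannot be replaced by smooth branches in Theorem 3.4 iv).* Let $G$ and $s$ be as in Example 4.3. Choose a bounded C$^\infty$ function $\phi$ that equals $y$ on $[-1,1]$, $s(y/3)$ on $[3,6]$, 4 on $[7,8]$, and 1 on $[9,10]$. It can be chosen to be nonzero for $y\ne0$.

For every $\beta\in[1,2]$, an open set of initial conditions reaches $[4\ \ 1]^{\rm T}$. There the output is $3\beta$, and so the next state is $[1\ \ s(\beta)]^{\rm T}$. The subsequent outputs are $s^2,s^3,\ldots$, and the trajectory converges. Hence $[1,2]\subset\mathcal E$. $\Diamond$

**Example 4.5.** *The matrix inequality of [4] is not necessary for self-excitation.* Let $G(z)=(z-1)/(z^2+0.5z)$, $\beta=1$, and $\phi(y)=0.9y+\operatorname{sat}(y)$. Then $g$ is linear, with matrix $A_\infty=A+0.9BC$, where

$$A=\begin{bmatrix}0&1\\0&-0.5\end{bmatrix},\qquad A_\infty=\begin{bmatrix}0&1\\-0.9&0.4\end{bmatrix}.$$

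Since $\operatorname{spr}(A_\infty)=\sqrt{0.9}$, $\det A_\beta=1.9$, and $\mathcal R_0(1)=\varnothing$, the model is self-excited. However, $AA_\infty$ has the eigenvalue $-1.1$, and so $A$ and $A_\infty$ have no common quadratic Lyapunov function. This answers a question raised in the conclusions of [4]. $\Diamond$

## V. Conclusions and Future Work

Theorem 3.4 establishes almost-everywhere nonconvergence for Lur'e models whose Jacobians may be singular on open sets. For asymptotically stable linear dynamics with a zero at 1 and piecewise-polynomial feedback, the hypotheses of iii) and iv) leave only finitely many exceptional rational gains. Examples 4.2–4.4 show that, in iv), the exceptions cannot be removed, can be infinite in number over the reals, and can fill an interval for smooth feedback.

Three questions are not settled here. The first concerns singular $A$ and a nonlinear branch $\phi_0$ when $1\le m(\beta)\le r$. The second is whether, for nilpotent $A$, it suffices in iv) that no branch be identically zero. The third concerns nonlinearities with a breakpoint at 0.

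## Appendix

*Proof of Lemma 3.1 i).* The argument is the classical cone construction behind the center-stable manifold theorem [15].

Write $\mathbb R^n=E^{\rm u}\oplus E^{\rm c}$, where $E^{\rm u}$ is the spectral subspace of $A_\beta$ for the eigenvalues of modulus greater than 1, and $E^{\rm c}$ is the spectral subspace for the others. Choose $\rho>1$, $\varepsilon>0$, and norms such that $\|A_\beta x\|\ge(\rho+3\varepsilon)\|x\|$ on $E^{\rm u}$ and $\|A_\beta x\|\le\rho\|x\|$ on $E^{\rm c}$. Use the maximum of these two norms on $\mathbb R^n$, and define the open cone $\mathcal C\triangleq\{d\colon\|d^{\rm u}\|>\|d^{\rm c}\|\}$.

Let $\mathcal B$ be a closed ball about 0 on which $f=f_0$ and $f_0-A_\beta$ is $\varepsilon$-Lipschitz. Let $\mathcal W$ be the closed set of points whose orbits remain in $\mathcal B$. If $x,x'\in\mathcal B$ and $d=x-x'\in\mathcal C$, then $d_+=f(x)-f(x')$ satisfies

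$$\|d_+^{\rm u}\|\ge(\rho+2\varepsilon)\|d\|,\qquad\|d_+^{\rm c}\|\le(\rho+\varepsilon)\|d\|.$$

Such differences thus stay in $\mathcal C$ and grow geometrically. Hence no two points of $\mathcal W$ differ by an element of $\mathcal C$.

By Proposition 2.3, every convergent trajectory enters $\mathcal W$. Since $\beta\in\mathcal E$, there is a word $w$ for which $\mathcal S\triangleq\mathcal X_w\cap f_w^{-1}(\mathcal W)$ has positive measure.

Suppose that $\operatorname{rank}f_w'(x)>n-m(\beta)$ at some point $x$. Since $\dim E^{\rm u}=m(\beta)$, there exists $e$ such that $f_w'(x)e\in E^{\rm u}\setminus\{0\}$. Choose a ball $\mathcal N\subset\mathcal C$ about $f_w'(x)e$, and a ball $\mathcal U$ about $x$ on which $f_w'(\cdot)e\in\mathcal N$. If $x',x'+te\in\mathcal U$ and $t\ne0$, then integration along the segment gives

$$f_w(x'+te)-f_w(x')\in t\mathcal N\subset\mathcal C.$$

Thus every line parallel to $e$ meets $\mathcal S\cap\mathcal U$ at most once, and Fubini's theorem gives $\mu(\mathcal S\cap\mathcal U)=0$. Countably many such balls cover the set where the rank exceeds $n-m(\beta)$. Therefore the rank is at most $n-m(\beta)$ almost everywhere on $\mathcal S$. $\square$
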